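# Uncomputability of the Penalty Threshold of Consensus-ADMM for General QCQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consensus-alternating direction method of multipliers (ADMM) for nonconvex quadratically constrained quadratic programs (QCQPs), run in exact arithmetic from a given feasible point with zero dual variables. We prove that, for certain fixed numbers of variables and constraints, no algorithm decides whether the method converges for all sufficiently large penalties. When a finite penalty threshold exists, no computable function of the instance bounds it. Both results hold for strictly feasible instances with bounded rational data and identity objective matrix; no constraint qualification is imposed. The proof turns a Diophantine equation into a QCQP on which the method fails for every penalty up to $\exp H$, where $H$ is the size of the smallest integer solution, and converges for all large penalties if a solution exists.

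**Keywords:** Consensus-ADMM, penalty parameter, quadratically constrained quadratic program, undecidability

## 1. Introduction

The consensus-ADMM of Huang and Sidiropoulos [1] splits a general QCQP into subproblems with one constraint each, which can be solved exactly. Its only parameter is the penalty $\rho$. In [1], limit points are shown to be Karush-Kuhn-Tucker (KKT) points under the assumption that the steps and the consensus residuals vanish. Huang, So and Zoubir [2] state that the augmented Lagrangian is non-increasing, and that the steps vanish, once $\rho$ exceeds a threshold. From this and from simulations they infer convergence for positive definite objectives. Their threshold contains an unspecified constant, which must satisfy an inequality along the whole run. This raises two questions: for which instances does a threshold exist, and how large can it be?

Explicit thresholds are known for nonconvex ADMM when a smooth block controls all dual variables [3, 4]. Without that structure the method can fail [4], and local convergence has been proved under second-order conditions [5]. The closest work is that of Lin, Yang, Chen and Ma [6]. For a class of prox-regular problems, they prove that a threshold exists under an error bound called graph subtransversality. They also show that a Hölder version of this bound does not prevent failure from a fixed feasible start. On the computational side, verifying the performance of a first-order method over finitely many steps is NP-hard [7], and block Gauss-Seidel methods need not converge effectively on computable functions [8].

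These results leave open the possibility of an exact test for the existence of a threshold, together with a formula that bounds it. In this paper we show that neither exists for consensus-ADMM on general QCQP. To our knowledge, this is the first undecidability result for the large-penalty regime of ADMM.

We encode Diophantine equations by sines as Richardson [9] did, and remove $\pi$ following Laczkovich [10]. The passage to a quadratic flow on a sphere follows ideas of Torres de Lizaur [11] and of Cardona, Miranda and Peralta-Salas [12]. The new steps are to realize such a flow in the primal and dual iterates of one QCQP for all large $\rho$, and to make its output decide the behavior of the entire infinite run.

Section 2 gives the algorithm and the instances. Section 3 states and proves the main theorem. Two lemmas are proved in Section 4, and Section 5 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm. For a subspace $S$, $\|\cdot\|_S$ and $\langle\cdot,\cdot\rangle_S$ are taken after orthogonal projection onto $S$. The entry of a vector $p$ in a coordinate or block $t$ is $p_t$, and $e_t$ is the unit vector of coordinate $t$. Iterates carry the superscript $k$.

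## 2. Problem Statement and Consensus-ADMM

We consider

$$\min_{x\in\mathbb R^n}\ x^{\rm T}A_0x-2b_0^{\rm T}x\quad\text{s.t.}\quad x^{\rm T}A_ix-2b_i^{\rm T}x\le c_i,\quad i=1,\dots,m. \tag{1}$$

An *instance* consists of these data and a feasible point $x^0$. Let $\Pi_i$ be the projection onto the $i$-th constraint set. With $u_i^0=0$, the iteration of [2] is

$$\begin{aligned}
z_i^{k+1}&\in\Pi_i(x^k-u_i^k),\\
x^{k+1}&=(A_0+m\rho I)^{-1}\Big[b_0+\rho\sum_i(z_i^{k+1}+u_i^k)\Big],\\
u_i^{k+1}&=u_i^k+z_i^{k+1}-x^{k+1}.
\end{aligned}\tag{2}$$

A run *converges* if $x^k$ tends to a KKT point, $z_i^k-x^k\to0$, and the $u_i^k$ are bounded. It *fails* if $\|x^{k+1}-x^k\|\not\to0$. The *threshold* $\rho^*\in[0,\infty]$ of an instance is the infimum of all $\rho'$ such that every run with $\rho>\rho'$ converges.

Our results hold for every way of breaking ties in $\Pi_i$. They also cover the complex formulation of [1, 2] when ties are resolved by real minimizers. Indeed, for real data and a strictly feasible constraint, the real and complex projection problems have the same dual and no duality gap [13, Appendix B].

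Fix $\ell,D\ge1$. For an integer polynomial $P$ in $\ell$ unknowns of degree at most $D$, let

$$H(P)=\min\{\|X\|_\infty: X\in\mathbb Z^\ell,\ P(X)=0\},$$

with $H(P)=\infty$ if there is no integer zero. We build the instances in three steps.

**Step i):** We encode $P$ in the initial value of a differential equation.

**Lemma 1.** *There are an integer $N$, a vector $v\in\mathbb Q^N$, numbers $c_0>0$ and $0<R_0\le 1/(4N)$, and a homogeneous quadratic map $F:\mathbb R^N\to\mathbb R^N$ with rational coefficients and $\langle Y,F(Y)\rangle\equiv0$, all depending only on $\ell$ and $D$, with the following property. From $P$ one can compute $Y_0\in\mathbb Q^N$ with $\|Y_0\|=R_0$ such that the solution of $Y'=F(Y)$, $Y(0)=Y_0$, satisfies:*

1. *$\langle Y_0,Y(\tau)\rangle\ge c_0$ for all $\tau\ge0$;*
2. *$\langle v,Y(\tau)\rangle\ge1$ for $\tau=0$ and for $0\le\tau\le H(P)-1$;*
3. *if $H(P)<\infty$, then $\langle v,Y(\tau)\rangle<0$ for some $\tau>0$.*

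**Step ii):** We define an instance $Q_J(P)$ for each $J\in\{1,2\}$. The variable is $x=(t,a,s_0,s_1,s_2,w,r,y,d)$, where $d\in\mathbb R^N$ and the other entries are scalars. We write $e_0,e_1,e_2$ for the unit vectors of $s_0,s_1,s_2$. Set $A_0=I$ and

$$b_0=b=(-1,-\beta,-\alpha/\varepsilon,-\alpha,-\alpha,0,\alpha/4,-1,0),\qquad x^0=(0,0,0,0,0,1,\alpha/4,0,0).$$

With $\lambda=\alpha/\varepsilon+2\varepsilon\alpha$, the constraints are

$$t\ge\delta\big(\pm F_l(d)+\sigma\langle Y_0,F(d)\rangle\big),\quad l=1,\dots,N,\tag{3a}$$

$$s_0\ge-\|d\|^2/(2\lambda),\tag{3b}$$

$$a\ge0,\qquad a+\langle Y_0,d\rangle\ge0,\tag{3c}$$

$$(s_1-\varepsilon s_0)(w-\varepsilon s_2)\ge0,\qquad(s_2-\varepsilon s_0)(\langle v,d\rangle-\varepsilon s_1)\ge0,\tag{3d}$$

$$s_J+\alpha/2\ge0,\qquad(s_J+\alpha/2)^2\ge r^2,\tag{3e}$$

$$y+\gamma\ge0,\qquad(y+\gamma)^2\ge\gamma^2.\tag{3f}$$

We append copies of $0\le1$ until $m/2$ is a perfect square, and put $\sigma=\sqrt{2/m}$. Then $m\ge18$. The point $x^0$ is feasible. Taking $d=Y_0$, $r=0$, $t$ large and all other entries equal to $1$ gives a strictly feasible point.

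The constraints have the following roles. The pair (3c) loads $Y_0$ into $d$, and (3a)–(3b) make $d$ follow the flow of Lemma 1. We call the constraints (3d) *door 1* and *door 2*. Door 1 releases $s_1$ when the timer $w$ runs out, and door 2 releases $s_2$ when the flow finds a zero of $P$. The first release locks the other door and stops the flow. If the released variable is $s_J$, then (3e) makes it oscillate forever. The pair (3f) deals with small penalties.

**Step iii):** We fix the positive rational parameters independently of $P$. The value of $\beta$ is determined in Part 1 of the proof below. We then take $\varepsilon$, $\alpha$, $\delta$ and $\gamma$ sufficiently small, in this order. Only $Y_0$ depends on $P$, so the data are computable from $P$ and bounded independently of it.

## 3. Convergence Analysis

Put $h=1/(m\rho)$. We call $p_i^k=x^k-u_i^k$ the *query* of constraint $i$, and $\nu_i^k=z_i^{k+1}-p_i^k$ its *correction*. The constraint is *active* at step $k$ if $\nu_i^k\ne0$. Since $A_0=I$, iteration (2) reads

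$$x^{k+1}=x^k+\frac1m\sum_i\nu_i^k-h(x^{k+1}-b),\qquad p_i^{k+1}=2x^{k+1}-x^k-\nu_i^k.\tag{4}$$

For $k\ge1$ we also have $\sum_iu_i^k=mh(x^k-b)$.

**Remark 1.** The analysis in [2] rests on this last identity, which controls only the sum of the dual variables. Our instances store half of the state of the flow in their differences.

Given a subspace $S$ and reference vectors $\bar x,\bar u_i$, define

$$\varphi_i^k=x^k+u_i^k-\bar x-\bar u_i,\qquad V^k=\sum_i\|\varphi_i^k\|_S^2,\qquad R_k^2=\sum_i\|z_i^{k+1}-x^k\|_S^2.$$

We have $\varphi_i^{k+1}-\varphi_i^k=z_i^{k+1}-x^k$ and

$$\varphi_i^{k+1}=(x^k-\bar x)+(\nu_i^k-\bar u_i)=(z_i^{k+1}-\bar x)+(u_i^k-\bar u_i).$$

Expanding the squares gives, for $k\ge1$, the usual Douglas-Rachford identity

$$V^{k+1}-V^k=-R_k^2+2\sum_i\langle\nu_i^k-\bar u_i,z_i^{k+1}-\bar x\rangle_S-2\Big\langle mh(x^k-b)-\sum_i\bar u_i,\,x^k-\bar x\Big\rangle_S.\tag{5}$$

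Averaging $\varphi_i^{k+1}-\varphi_i^k$ over $i$ gives $\|x^{k+1}-x^k\|_S\le R_k$. We call the reference *balanced* if $\sum_i\bar u_i=mh(\bar x-b)$ on $S$. In that case the last term of (5) is $-2mh\|x^k-\bar x\|_S^2$. Moreover, $x^k$, $u_i^k$ and $p_i^k$ then lie within $3\sqrt{V^k}$ of $\bar x$, $\bar u_i$ and $\bar x-\bar u_i$ on $S$.

We need two projection formulas. For a constraint $t\ge q(d)$ with a quadratic form $q$, the optimality conditions give

$$\nu=\mu\,(e_t-\nabla q(z_d)),\qquad\mu=\max\{0,\,q(z_d)-p_t\}.\tag{6}$$

If $p_t$ and $p_d$ are $O(h)$, then so are $\mu$ and $z_d$. Hence $\nu$ differs by $O(h^2)$ from the correction for the half-space $t\ge0$. This applies to (3a) and, with $s_0$ in place of $t$, to (3b).

Door $j$ has the form $\langle\omega_j,x\rangle\langle g_j,x\rangle\ge0$, where $\omega_j$ and $g_j$ are the unit vectors of its first and second factors. These vectors are orthogonal. If the product is negative at $p$, the projection sets the factor of smaller modulus to zero. Thus

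$$\nu\in\{0,\ -\langle\omega_j,p\rangle\omega_j,\ -\langle g_j,p\rangle g_j\},\qquad\|\nu\|\le\min\{|\langle\omega_j,p\rangle|,|\langle g_j,p\rangle|\}.\tag{7}$$

We say that the door *holds* at a step if its correction equals that of the half-space $\langle\omega_j,x\rangle\ge0$. This is so whenever $\langle g_j,p\rangle>|\langle\omega_j,p\rangle|$. We say that it is *open* if $\langle\omega_j,p\rangle<-|\langle g_j,p\rangle|$. Its correction is then a nonpositive multiple of $g_j$, and $\langle\nu,z\rangle=0$.

**Lemma 2.** *Suppose that, for all large $k$, only two constraints correct a certain coordinate. Suppose also that in this coordinate, for all large $k$, the first projection equals a constant $\bar y$, the second is at distance at least $c>0$ from $\bar y$, and the second correction is bounded. Then the run fails.*

We can now state the main result.

**Theorem.** *For each $\ell,D\ge1$, the parameters in (3) and a number $\rho_0$ can be chosen so that the following holds for every integer polynomial $P$ in $\ell$ unknowns of degree at most $D$.*

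- *On $Q_1(P)$, consensus-ADMM fails for every penalty $0<\rho\le\exp H(P)$. If $H(P)<\infty$, it converges for all sufficiently large $\rho$.*
- *On $Q_2(P)$, it converges for every penalty $\rho_0\le\rho\le\exp H(P)$. If $H(P)<\infty$, it fails for all sufficiently large $\rho$.*

*Proof.* The letters $C,c$ denote positive constants that depend only on $\ell$ and $D$. Constants in $O(\cdot)$ may also depend on $\varepsilon,\alpha,\delta$, but not on $P$, $h$, $k$ or $\gamma$. In Parts 1–6, $h$ is sufficiently small in terms of $\varepsilon,\alpha,\delta$. The coordinate $y$ evolves independently of the others and is treated in Part 7. We call $(t,a,s_0,s_1,s_2,d)$ the *core*, and put $\theta=m\alpha h$.

**Part 1: the start.** While both doors hold and (3e) is inactive, we have $w^k=(1+h)^{-k}$ and $r^k=\alpha/4$.

Define a *model* iteration on the core as follows. In (4), replace $-h(x^{k+1}-b)$ by $hb$. Replace (3a), (3b) and (3d) by the half-spaces $t\ge0$, $s_0\ge0$ and $s_j\ge\varepsilon s_0$, and let (3e) be inactive. The model iterates are exactly proportional to $h$.

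The model is consensus-ADMM for a linear program with objective proportional to

$$t+\beta a+\lambda s_0+\alpha(s_1-\varepsilon s_0)+\alpha(s_2-\varepsilon s_0).$$

The origin solves this program. By convex ADMM theory [14], from any initial state the primal and dual iterates converge to a primal-dual solution. Furthermore, $V^k$ is non-increasing for $k\ge1$ when the reference is such a solution. The model splits into three independent blocks.

- In the $t$-block, $t^k\to0$. The $2N$ corrections are equal and tend to $mh\,e_t/(2N)$.
- In the $s$-block, $s^k\to0$. The corrections tend to $mh\lambda e_0$ and $\theta(e_j-\varepsilon e_0)$, $j=1,2$. By monotonicity of $V^k$, all queries in this block have norm at most $C\alpha h/\varepsilon$.
- In the $(a,d)$-block, $a^k\to0$. Only the second constraint of (3c) moves $d$, so $d^k=\kappa_k\beta hY_0$. The $\kappa_k$ are rational, non-decreasing and depend only on $m$ and $R_0$, and $\kappa_2>0$. This constraint is therefore strictly satisfied in the limit, and inactive from some step on. Hence $\kappa=\lim\kappa_k$ is rational, and we set $\beta=1/\kappa$.

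In the true iteration, both doors hold at steps $0$ and $1$, because their first factors vanish at the queries. For $k\ge2$, the model query of door 2 satisfies $\langle v,p_d\rangle\ge\kappa_2\beta h$, while its $s$-entries are at most $C\alpha h/\varepsilon$ in modulus. For small $\alpha$, door 2 thus holds with a margin of order $h$. Door 1 holds because $w^k$ is close to $1$. By (6) and induction, over any fixed number of steps both doors hold and the true core is within $O(h^2)$ of the model.

**Part 2: the flow.** Let $k_1$ be the first step at which a door does not hold. Put $k_*=\lfloor2h^{-1}\log(1/h)\rfloor$ and $\tau_k=\sigma\delta hk$. Let $\mu_{l\pm}^k$ be the multipliers (6) of (3a), and let $M^k$ be their sum.

Let $f^k$ collect the entries $t,a,s_0,s_1,s_2$ of $x^k$, the sum $M^{k-1}$, and the multipliers at step $k-1$ of (3b), of $a\ge0$ and of the two doors. Let $f^*$ be its limit in the model. Define

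$$\Lambda_l^k=\frac{\mu_{l+}^{k-1}-\mu_{l-}^{k-1}}{mh}+\sigma Y_{0,l},\qquad Z^k=(d^k/h,\Lambda^k).$$

We claim that there are $K_0$ and $\chi<1$, independent of $P$ and $h$, such that for $K_0\le k\le\min\{k_1,k_*\}$,

$$\|f^k-f^*\|=O(h^2+h\chi^k),\qquad\big\|Z^k-\big(Y(\tau_k),\sigma Y(\tau_k)\big)\big\|\le h^{1/2}.\tag{8}$$

We prove this by induction, together with the following activity pattern before step $k_1$: all of (3a)–(3d) are active except the second constraint of (3c), and (3e) is inactive. Part 1 starts the induction for any large fixed $K_0$, with error $O(h)$ in $Z^{K_0}$.

Under this pattern, (4) and (6) give $f^{k+1}-f^*=T(f^k-f^*)+O(h^2)$. Here $T$ is the matrix of the model iteration near its limit, with equal corrections in the $t$-block. Model orbits that start nearby stay nearby and converge, and their limit in these variables is unique. So $T$ has spectral radius less than $1$, which proves the first estimate.

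Let $q_{l\pm}$ be the right-hand sides of (3a). The projections onto (3a) and (3b) satisfy $z_d=d^k+O(h^2)$. Therefore

$$\mu_{l\pm}^k-\mu_{l\pm}^{k-1}=q_{l\pm}(d^k)-(2t^k-t^{k-1})+O(h^3).\tag{9}$$

The multiplier of (3b) is $mh\lambda+O(h^2+h\chi^k)$. Its contribution to the update of $d$ thus cancels the term $-hd^{k+1}$ in (4), up to $O(h^3+h^2\chi^k)$. Using $M^k=mh+O(h^2+h\chi^k)$ in that update, and subtracting the two equations (9), we obtain

$$Z^{k+1}=Z^k+\delta h\,G(Z^k)+O(h^2+h\chi^k),\qquad G(Y,\Lambda)=\big(-F'(Y)^{\rm T}\Lambda,\ \sigma^2F(Y)\big).$$

Differentiating $\langle Y,F(Y)\rangle=0$ gives $F'(Y)^{\rm T}Y=-F(Y)$. Consequently $\tau\mapsto(Y(\sigma\tau),\sigma Y(\sigma\tau))$ solves $Z'=G(Z)$ exactly. The discrete Gronwall inequality bounds the error in $Z^k$ by

$$O\big(h(1+hk)\exp(C\delta hk)\big)=O\big(h^{1-2C\delta}\log(1/h)\big).$$

For small $\delta$, this proves the second estimate.

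It remains to check the pattern. The sum $q_{l+}+q_{l-}$ does not depend on $l$. By (9), the quantity $\mu_{l+}+\mu_{l-}-M/N$ changes by $O(h^3)$ per step, so it stays $o(h)$. Hence

$$\mu_{l\pm}^{k-1}=\frac{M^{k-1}}{2N}\pm\frac{mh\sigma}{2}\big(Y_l(\tau_k)-Y_{0,l}\big)+o(h)\ge\frac{mh}{4N},$$

where we used $\|Y(\tau)\|=R_0\le1/(4N)$ and took $K_0$ large. By (6) and (8), the constraints (3a) are active at the next step. The first estimate in (8) keeps the other active constraints active, and keeps (3e) inactive. Property 1 of Lemma 1 keeps the second constraint of (3c) inactive, with margin $ch$. This closes the induction.

**Part 3: which door gives way.** By (8), door 2 holds as long as $\langle v,Y(\tau_k)\rangle\ge1/2$, and door 1 holds for $k\le1/h$. Thus $k_1>c/h$, and by that time the terms $h\chi^k$ are negligible. From then until step $\min\{k_1,k_*\}$, the door queries satisfy

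$$\langle\omega_j,p\rangle=-\theta'+O(h^2),\qquad\theta'=\theta\sqrt{1+\varepsilon^2}.$$

By (7), a door can then hold only if $\langle g_j,p\rangle\ge\theta'-O(h^2)$. Since $(1+h)^{-k_*}=o(h)$, it follows that $k_1\le k_*$. We consider two cases.

*Case A: $\rho\le\exp H(P)$.* Then $\tau_{k_*}\le2\sigma\delta\log(m\rho)\le\log\rho-1\le H(P)-1$. By property 2 of Lemma 1, door 2 still holds at step $k_1$. So door $j=1$ gives way.

*Case B: $H(P)<\infty$, and $\rho$ is sufficiently large in terms of $P$.* By property 3, $\langle v,Y(\tau)\rangle$ has a first zero $\tau^*$, and (8) gives $k_1\le\tau^*/(\sigma\delta h)+1$. Then $w^{k_1}$ is bounded below by a positive number independent of $h$. So door 1 still holds, and door $j=2$ gives way.

Let $j'$ be the other door. In both cases its query satisfies $\langle g_{j'},p\rangle\ge ch$ at step $k_1$. The value $\langle g_j,p\rangle$ changes by $O(h^2)$ between steps $k_1-1$ and $k_1$. For $j=1$, this is because $w=O(h)$ at that time. Hence, at step $k_1$,

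$$\langle g_j,p\rangle=\theta'+O(h^2),\qquad\langle g_j,x\rangle=\theta'+O(h^2),$$

and door $j$ applies the correction $-\langle g_j,p\rangle g_j$.

**Part 4: door $j$ opens.** In this part we count steps from $k_1$. Let $\xi=e_w$ if $j=1$, and let $\xi=v/\|v\|$ in the $d$-block if $j=2$. Put $S_0=\operatorname{span}\{e_0,e_{j'},\xi\}$. This subspace contains $g_j$ and $\omega_{j'}$. Let $K$ be a large integer depending only on $\ell$ and $D$, and write $C_K$ for constants that also depend on $K$. We choose $K$ before $\varepsilon$, so that $C_K\varepsilon\le1$ below.

Over a bounded number of steps, (3a) and (3b) act as half-spaces up to $O(h^2)$, and (3e) is inactive. Suppose that door $j'$ holds and that the second constraint of (3c) is inactive. Then, up to $O(h^2)$, nothing in the core changes outside $S_0\oplus\operatorname{span}\{e_j\}$.

These two provisos are true initially with margin $ch$. The estimates below keep the $S_0$-entries of all queries within $C_K\alpha h$ of their initial values, and keep their $s_j$-entries below $C_K\alpha h$. Lowering $s_j$ only increases the second factor of door $j'$. For small $\alpha$, the provisos therefore persist by induction.

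*The first $K$ steps.* Half-space projections are nonexpansive, and door $j$ obeys (7). By induction, $x$, the queries and the corrections change by at most $C_K\alpha h$ in $S_0\oplus\operatorname{span}\{e_j\}$. The entries $s_0$ and $s_{j'}$ are disturbed only by door $j$, whose two directions have components at most $\varepsilon$ there. In these entries the changes are at most $C_K\varepsilon\alpha h$.

Up to errors $C_K\varepsilon\alpha h$, the $\xi$-entries of $x$ and of the query and correction of door $j$ equal a solution of the scalar recursion

$$x_{k+1}=x_k+\frac{\nu_k}{m},\qquad p_{k+1}=x_{k+1}-\Big(1-\frac1m\Big)\nu_k,\qquad\nu_k\in\{0,-p_k\},$$

with $x_0=p_0=-\nu_0=\theta$. Here $\nu_k=-p_k$ at the steps where the door corrects along $g_j$. For $k\ge1$, let $E_k=mx_k^2+(1-1/m)\nu_{k-1}^2$. Then $E_1=(m-1)\theta^2$, and either choice of $\nu_k$ gives

$$E_{k+1}=(m-1)x_k^2+(x_k+\nu_k)^2\le E_k-\frac{\nu_{k-1}^2}{2m}.$$

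Thus $|x_k|\le(1-\frac1{2m})\theta$ for $k\ge1$, and $\sum_k\nu_k^2\le2m^2\theta^2$. By the Cauchy-Schwarz inequality,

$$\sum_{k=1}^{K-1}|p_k|\le K\Big(1-\frac1{2m}\Big)\theta+2m\theta\sqrt K.$$

Only door $j$ corrects $s_j$, and it does not do so at step $0$. Its correction at step $k$ has norm at most $|p_k|+C_K\varepsilon\alpha h$. Therefore (4) gives

$$s_j^K\le\alpha h\Big(-\frac K{2m}+2m\sqrt K+1\Big).$$

The $s_j$-entries of the queries are within $C\alpha h$ of $s_j^K$. For large $K$, these entries and $s_j^K$ are all at most $-K\alpha h/(3m)$.

*The next $K'$ steps.* Take $\bar x=0$ and

$$\bar u_i=\begin{cases}mh\,e_t/(2N)&\text{for (3a)},\\ mh(\lambda-\varepsilon\alpha)e_0&\text{for (3b)},\\ mh\beta e_a&\text{for }a\ge0,\\ \theta(e_{j'}-\varepsilon e_0)&\text{for door }j',\\ 0&\text{otherwise}.\end{cases}\tag{10}$$

This reference is balanced on $S_0$. The preceding estimates give $V^K\le C\alpha^2h^2$ on $S_0$, with $C$ independent of $K$.

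While $V^k\le2C\alpha^2h^2$, the $S_0$-entries of the query of door $j$ are at most $3\sqrt{2C}\,\alpha h$ in modulus. So door $j$ is open if $K$ is large enough. The inner products in the sum in (5) are then nonpositive for the doors, and at most $O(h^3)$ for (3a) and (3b). Hence $V^k$ grows by at most $O(h^3)$ per step. Meanwhile $s_j$ receives no correction, and decreases by $\alpha h+O(h^2)$ per step.

This continues for any number $K'$ of steps that is independent of $h$. After these steps,

$$\text{the $s_j$-entries of both door queries are at most }-K'\alpha h/2.\tag{11}$$

**Part 5: the flow stops.** Let $S$ be the span of the coordinates $t,a,s_0,s_{j'},d$, together with $w$ if $j=1$. The reference (10) is balanced on $S$. At the end of Part 4 we have $V^k\le Ch^2$ on $S$, with $C$ independent of $K'$.

Suppose that this bound and (11) hold at step $k$. Then the $S$-entries of all queries are at most $Ch$ in modulus. Choose $K'$ so that $K'\varepsilon\alpha$ is large. By (11), door $j$ is open and door $j'$ holds. If $j=2$, we also use here that the $w$-entries of the queries are positive. If $J=j'$, then (3e) is inactive.

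We bound the sum in (5). The constraints (3c) and door $j'$ act as half-spaces through the origin, so they contribute at most $0$. Door $j$ contributes $0$. By (6) and $\langle\nabla q(z_d),z_d\rangle=2q(z_d)$, a constraint in (3a) or (3b) with reference multiplier $\bar\mu$ contributes at most $-(\mu+\bar\mu)q(z_d)$. For (3a) this is at most $C\delta h\|z_d\|^2$. For (3b), with $\eta=\varepsilon\alpha/\lambda\in(0,1)$, it equals

$$mh(1-\eta)\|z_d\|^2+\frac{\mu-\bar\mu}{2\lambda}\|z_d\|^2.$$

To bound $\mu-\bar\mu$, take the inner product of (4) with $e_0+\varepsilon e_{j'}$. Door $j'$ contributes zero and door $j$ contributes a nonnegative amount. Thus $\mu-\bar\mu\le C(R_k+h^2)$.

Now use $z_d=O(h)$, Young's inequality, and

$$\|z_d\|^2\le(1+\eta/4)\|d^k\|^2+(1+4/\eta)R_k^2.$$

If $\delta$ is small in terms of $\eta$, the whole sum is at most $mh(1-\eta/2)\|d^k\|^2+R_k^2/4$. Consequently

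$$V^{k+1}\le V^k-\tfrac12R_k^2-mh\eta\|x^k\|_S^2.\tag{12}$$

So the bound on $V^k$ persists. Moreover, neither door corrects $s_j$. Part 6 shows that (11) then persists too, so (12) holds at all later steps. It follows that $\|x^k\|_S\to0$ and $R_k\to0$.

**Part 6: the released variable.** Suppose first that $J\ne j$. Then $s_j$ receives no corrections and decreases to $-\alpha$, so (11) persists. Also $r^k=\alpha/4$ and $w^k\to0$. Outside the coordinate $y$, the dual variables are therefore bounded, and $x^k$ and $z_i^k$ tend to

$$x^*=-\alpha e_j+(\alpha/4)e_r.$$

This is a KKT point, because

$$x^*-b=e_t+\beta e_a+(\lambda-\varepsilon\alpha)e_0+\alpha(e_{j'}-\varepsilon e_0)+e_y$$

is a nonnegative combination of inward gradients of constraints that are tight at $x^*$.

Suppose next that $J=j$. We apply (5) on the $(s_j,r)$-plane, with $\bar x=(-\alpha/2,0)$ and $\bar u_i=0$. The constraints (3e) are inactive, and $s_j$ decreases, until it first drops below $-\alpha/5$. At that step, $V^k=m\alpha^2(0.3^2+0.25^2)+O(h)$.

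Both sets in (3e) are cones with apex $\bar x$, so the sum in (5) vanishes. Write $x^k-\bar x=\zeta=(\zeta_1,\zeta_2)$ in this plane. Both projections are within $R_k$ of $x^k$, so $\zeta_1\ge-R_k$ and $|\zeta_2|\le|\zeta_1|+2R_k$. Hence

$$\langle x^k-b,\zeta\rangle\ge\frac\alpha2\zeta_1-\frac\alpha4\zeta_2\ge\frac\alpha8\|\zeta\|-2\alpha R_k,$$

and (5) yields

$$V^{k+1}-V^k\le-R_k^2+4\theta R_k-\theta\|\zeta\|/4.$$

The right-hand side is at most $-\theta^2$ unless $R_k\le5\theta$ and $\|\zeta\|\le20\theta$. In the exceptional case, the correction of the double cone satisfies $\|\nu\|\le\|z-\bar x\|=O(h)$. By (4), the correction of the half-space is then $O(h)$ too, so $V^{k+1}=O(h^2)$. Thus in all cases

$$V^{k+1}\le\max\{V^k-\theta^2,\ O(h^2)\}.\tag{13}$$

Let $\bar\varphi$ be the mean of the $\varphi_i^k$. In this plane, $p_i^k-\bar x=2\bar\varphi-\varphi_i^k+O(h)$ and $\sum_i\|2\bar\varphi-\varphi_i^k\|^2=V^k$. The $m-2$ constraints outside (3e) have a common query in this plane. Its distance from $\bar x$ is therefore at most

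$$\sqrt{V^k/(m-2)}+O(h)<0.45\alpha.$$

Its $s_j$-entry stays below $-\alpha/20$, so (11) persists.

By (13), eventually $\zeta=O(h)$. Assume that the steps vanish. By (4), the two corrections of (3e) then sum to $\theta(1/2,-1/4)+O(h^2)$ for large $k$. Only the double cone corrects $r$, and the two entries of its correction have equal modulus. This modulus is thus $\theta/4+O(h^2)$.

It follows that the half-space is active, so its projection has $s_j$-entry $-\alpha/2$. The projection onto the double cone lies on a diagonal through $\bar x$ and satisfies $\|z-\bar x\|\ge\|\nu\|$. Its $s_j$-entry is therefore at distance at least $\theta/5$ from $-\alpha/2$. Lemma 2 gives a contradiction. Hence the run fails.

**Part 7: small penalties.** Let $\rho_1$ be a bound, independent of $P$ and $\gamma$, above which $h$ is small enough for Parts 1–6, apart from the extra requirement of Case B. Choose $\gamma<1/(\rho_1+3)$.

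Let $\rho\le\rho_1$, and assume that the steps vanish. Denote the $y$-entries of the corrections of (3f) by $\nu_1^k$ and $\nu_2^k$. Then $|\nu_2^k|\le\gamma$, and (4) gives $\nu_1^k+\nu_2^k=(y^k+1)/\rho+o(1)$ as $k\to\infty$. The first projection therefore equals $y^k-(\nu_2^k-\nu_2^{k-1})+o(1)$. It is at least $-\gamma$, so $y^k\ge-3\gamma-o(1)$. Thus

$$\liminf_k\nu_1^k\ge(1-3\gamma)/\rho-\gamma>0.$$

Lemma 2, with $\bar y=-\gamma$ and $c=\gamma$, gives a contradiction. So both instances fail for all $\rho\le\rho_1$.

Now let $h$ be small in terms of $\gamma$. On queries with $|p_y|<\gamma$, the first constraint of (3f) is inactive and the second acts as $y\ge0$. Apply (5) in this coordinate, with $\bar x=0$ and with $\bar u_i=mh\,e_y$ for the second constraint only. By induction, $V^k\le Ch^2$, the queries stay in this range, and $y^k$ and the residuals tend to $0$. This holds for all $\rho\ge\rho_0$, for some $\rho_0\ge\rho_1$.

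Finally, Case A releases $s_1$ and Case B releases $s_2$. The run fails if the released variable is $s_J$. Otherwise it converges, provided that $\rho\ge\rho_0$. Together with the failure for $\rho\le\rho_1$, this proves both statements. ∎

**Corollary.** *There are fixed $n$ and $m$, and a fixed bound on the data, such that the following holds among strictly feasible instances with rational data and $A_0=I$.*

1. *Neither the set of instances with $\rho^*<\infty$ nor its complement is recursively enumerable.*
2. *No total computable function of the instance bounds $\rho^*$ on all instances with $\rho^*<\infty$.*

*Both statements remain true if convergence is replaced by $\|x^{k+1}-x^k\|\to0$ in the definition of $\rho^*$.*

*Proof.* By the Davis-Putnam-Robinson-Matiyasevich theorem [15], there are $\ell$ and $D$ for which the set of $P$ with $H(P)=\infty$ is not recursively enumerable. By the Theorem, $H(P)=\infty$ is equivalent to $\rho^*(Q_1(P))=\infty$, and also to $\rho^*(Q_2(P))<\infty$. This proves the first statement.

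If $H(P)<\infty$, then $\exp H(P)\le\rho^*(Q_1(P))<\infty$. A computable bound on finite thresholds would thus reduce the solvability of $P=0$ to a finite search, which is impossible.

Failure means that the steps do not vanish, so the same arguments prove the last claim. ∎

**Remark 2.** For $A_0=I$, the threshold stated in [2] is $\sqrt{C/m}$, where $C$ is the unspecified constant of that paper. For $P\equiv1$, the steps on $Q_1(P)$ vanish for no $\rho>0$, so no value of $C$ makes that statement true in general. By the Corollary, restricting to the instances whose steps do vanish for all large $\rho$ still yields no computable choice of $C$.

**Remark 3.** Constraint qualifications, second-order conditions and Lipschitzian error bounds for (1) are first-order statements about the data over the real numbers. They are therefore decidable by Tarski's theorem. By the Corollary, no such condition is both necessary and sufficient for $\rho^*<\infty$.

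**Remark 4.** Our instances are degenerate. The Mangasarian-Fromovitz condition fails at $x^0$, and the doors are not prox-regular. The results therefore do not conflict with [5, 6], and make no claim about generic instances. We have not tried to minimize $n$ and $m$.

## 4. Proofs of the Lemmas

*Proof of Lemma 1.* For $X_0\in\mathbb R$ and $X\in\mathbb R^\ell$, let $B=L(1+\|X\|^2)^D$, where $L$ is a positive integer, and put

$$\Phi=(X_0-3)^2+4P(X)^2+B^2\Big(\sin^2X_0+\sum_{j=1}^\ell\sin^2(X_0X_j)\Big).$$

Suppose that $\Phi<1$. Then $|X_0-3|<1$ and $|\sin X_0|<1/B$, so $|X_0-\pi|<2/B$. Hence each $X_j$ is within $(1+2|X_j|)/B$ of an integer. The gradient of $P$ has degree less than $D$. So we can compute $L$ from $P$ such that the nearest integer point $\hat X$ satisfies $|P(X)-P(\hat X)|<1/2$. Since $|P(X)|<1/2$, this forces $P(\hat X)=0$. Conversely, if $X$ is an integer zero and $X_0=\pi$, then $\Phi=(\pi-3)^2<1/2$.

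Substitute $X_j=\tau\sin(\tau^{2j+1})$ for $j=0,\dots,\ell$. This curve is dense in $\mathbb R^{\ell+1}$. To see this, fix a target point and start near a large time $T$. Match $X_0,X_1,\dots,X_\ell$ in turn, moving $\tau$ by $O(T^{-2j})$ to match $X_j$. That move changes the earlier coordinates by only $O(1/T)$.

Since $|X_j|\le\tau$, we obtain $\Phi(\tau)\ge1$ for $\tau\le H(P)-1$. Also $\Phi(0)\ge9$. If $H(P)<\infty$, then $\Phi(\tau)<1/2$ for some $\tau$.

Let $W(\tau)$ list $\tau$, $L$, the coefficients of $P$, and the sines and cosines of $\tau^{2j+1}$, $X_0$ and $X_0X_j$. Then $W(0)$ is an integer vector. Moreover, $W'$, $\Phi$ and $\Phi'$ are integer polynomials in $W$ that depend only on $\ell$ and $D$. Put

$$\psi=\frac2{1+\|W\|^2},\qquad o_1=\frac{\Phi^2-1}{\Phi^2+1},\qquad o_2=\frac{2\Phi}{\Phi^2+1},\qquad U=(\psi W,\,1-\psi,\,o_1,\,o_2).$$

Then $\|U\|^2=2$, and $U(0)$ is rational. We have

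$$\psi'=-\psi^2\langle W,W'\rangle,\qquad(o_1,o_2)'=(1-o_1)\Phi'\cdot(o_2,-o_1).$$

Multiply all derivatives by a sufficiently high power of $\psi/2$. This gives an equation $U'=\Gamma(U)$, where $\Gamma$ is a rational polynomial map independent of $P$. The change slows time down, and every original time is still reached. In the new time, $1+2o_1\ge1$ at $\tau=0$ and for $\tau\le H(P)-1$. If $H(P)<\infty$, then $1+2o_1<0$ at some time.

Since $\|U\|$ is constant, the vector $\tilde U=(U,2)$ satisfies

$$\tilde U'=\Omega\tilde U,\qquad\Omega=\frac12\begin{pmatrix}0&\Gamma(U)\\-\Gamma(U)^{\rm T}&0\end{pmatrix}.$$

Let $Y=(1,\tilde U,\tilde U^{\otimes2},\dots,\tilde U^{\otimes E})$ with $E\ge\max\{1,\deg\Gamma\}$. Each entry of $\Omega$ is a rational linear form in $Y$, and each tensor power evolves by a Kronecker sum of copies of $\Omega$. Hence $Y'=\mathcal A(Y)Y$, where $\mathcal A(Y)$ is skew-symmetric and linear in $Y$.

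Set $F(Y)=\mathcal A(Y)Y$, and choose $v$ so that $\langle v,Y\rangle=1+2o_1$. The value $\|Y\|^2=\sum_{i=0}^E6^i$ does not depend on $P$. Also $\langle Y(0),Y(\tau)\rangle\ge1$, because $\langle\tilde U(0),\tilde U(\tau)\rangle\ge2$. Finally, replace $Y(\tau)$ by $cY(c\tau)$ and $v$ by $v/c$, for a small rational $c\in(0,1)$. This preserves the equation and the three properties, and gives $R_0\le1/(4N)$. ∎

*Proof of Lemma 2.* Write $y^k$, $z_i^k$ and $\nu_i^k$, $i=1,2$, for the entries in the given coordinate, and assume that the steps vanish. By (4), the increments of $\nu_1^k+\nu_2^k$ tend to $0$, and

$$z_i^{k+1}=y^k+\nu_i^k-\nu_i^{k-1}+o(1).$$

Adding these two relations gives $z_2^{k+1}-\bar y=2(y^k-\bar y)+o(1)$. So $|y^k-\bar y|\ge c/3$ for large $k$. Since the steps vanish, the sign of $y^k-\bar y$ is eventually constant. But

$$\nu_2^k-\nu_2^{k-1}=y^k-\bar y+o(1),$$

so $\nu_2^k$ is unbounded, a contradiction. ∎

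## 5. Conclusion

We examined how far a large-penalty convergence theory for consensus-ADMM can go on general QCQP, with a feasible start and zero initial dual variables. In certain fixed dimensions, the existence of a penalty threshold is undecidable, and finite thresholds admit no computable bound. This holds even with identity objective matrix, strict feasibility and bounded rational data. Every algorithmically checkable sufficient condition must therefore exclude some instances on which all large penalties work. Our construction uses degenerate constraints, and we do not know whether the same conclusions hold under the Mangasarian-Fromovitz condition.
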